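\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\LK}{\ensuremath{\mathit{LET}_K^+}}
\newcommand{\LF}{\ensuremath{\mathit{LET}_F^+}}
\newcommand{\FDE}{\ensuremath{\mathit{FDE}}}
\newcommand{\vT}{\mathsf{T}}
\newcommand{\vF}{\mathsf{F}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vn}{\mathsf{n}}
\newcommand{\at}{\mathsf{p}}
\newcommand{\hp}{\widehat{p}}
\DeclareMathOperator{\Mod}{Mod}
\DeclareMathOperator{\dist}{dist}

\title{Six-valued probabilities without additivity:\\ How many formulas must an axiom compare?}
\author{Claude}
\date{Autonomous unpublished manuscript}

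\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far additivity can be removed from the axioms of Borja Mac\'ias, Coniglio and Hern\'andez-Tello for 6-valued probabilities over the logic \LK. It is the only one of their nine axioms that compares more than two formulas. Over $m$ variables, the other eight are shown to describe exactly the sums of a measure on the non-classical assignments and a self-dual capacity on the classical ones. Hence additivity is derivable whenever some formula is certainly unreliable. In general it is not: for $m\geq 2$ no conditions on pairs of formulas can replace it, and when the classical assignments have weight $\alpha$, the largest possible distance to a probability function is $\alpha\bigl(1-(1+o(1))2^{-m/2}\bigr)$. Conditions on three formulas do suffice for \LK. For its implication-free fragment, and for \FDE, they allow an error of at least $1/2-m^{-1/2}$. Finally, for every expansion of that fragment by six-valued truth-functional connectives, we find the least number of formulas that the axioms must compare. It is 2, 3 or 4, according to which relations from an explicit list the connectives preserve.
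\end{abstract}

\section{Introduction}

According to de Finetti~\cite{finetti}, degrees of belief are coherent when no finite combination of bets leads to a sure loss. The definition puts no bound on the number of sentences involved, but the axioms of probability do: additivity,
$p(\varphi)+p(\psi)=p(\varphi\land\psi)+p(\varphi\lor\psi)$,
compares four of them. Paris~\cite{paris} showed that this axiom, with normalization and monotonicity, still characterizes coherence in non-classical logics whose conjunction and disjunction behave in the standard way. It is also the basis of the intuitionistic probabilities of Weatherson~\cite{weatherson}.

In a many-valued logic one may assign to each formula a whole distribution over the truth-values. Klein, Majer and Rafiee Rad~\cite{klein} axiomatized such functions for the four-valued logic \FDE. Borja Mac\'ias, Coniglio and Hern\'andez-Tello~\cite{source} did so for the six-valued Logic of Evidence and Truth \LK\ of Coniglio and Rodrigues~\cite{cr}, which has an implication and a reliability operator $\circ$. In both systems, additivity compares four formulas, and every other axiom compares at most two. It is natural to ask whether these completeness theorems can be improved, either by deleting additivity or by replacing it with axioms that compare fewer formulas.

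There is a reason to expect an improvement. In several settings, additivity follows from the requirement that an outcome have the same probability in every experiment in which it occurs, provided that experiments with three outcomes are available. This phenomenon is familiar from Gleason's theorem~\cite{gleason} and, in a more elementary form, from the characterization of linear pooling by Acz\'el and Wagner~\cite{aczel} and by McConway~\cite{mcconway}. We borrow this idea. A formula of \LK\ is an experiment with six outcomes. On the assignments which make every variable classical, however, only two of them can occur.

We show that those assignments are the only obstacle. The axioms of~\cite{source} other than additivity already force additivity on the non-classical assignments, while on the classical ones they allow an arbitrary self-dual capacity. So additivity fails by at most $p(\circ\gamma)$, for every formula $\gamma$. We also determine, asymptotically, how far such a function can be from all probability functions.

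To treat all possible axioms at once, we call a function \emph{$k$-coherent} if its values on any $k$ formulas are induced by some measure. This adapts Walley's 2-coherence~\cite{walley}, by counting formulas instead of gambles. The \emph{coherence number} of a logic is the least $k$ for which $k$-coherence implies coherence. We prove that it is 3 for \LK, and 4 for its implication-free fragment \LF\ and for \FDE. In this respect the axioms of~\cite{klein} cannot be improved. We then compute the number for every truth-functional expansion of \LF. As far as we know, the only bounds previously available for these logics were the upper bound 4, given by the axiomatizations above, and the familiar reduction to 3 when a classical negation is definable.

The paper is arranged as follows. Section~\ref{sec:logic} collects the facts about \LK\ that we need. Section~\ref{sec:weak} defines probability functions without additivity, syntactically and semantically, and Section~\ref{sec:compl} proves that the two definitions agree. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:class} classifies the expansions of \LF, and Section~\ref{sec:final} lists some questions left open.

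\section{The logic \LK}\label{sec:logic}

Let $V=\{\at_1,\ldots,\at_m\}$, with $m\geq1$. The set $\mathbf 6=\{\vT,\vt,\vb,\vf,\vF,\vn\}$ is a lattice in which $\vF<\vf<\vb,\vn<\vt<\vT$, with $\vb$ and $\vn$ incomparable. The connectives $\land$ and $\lor$ are its meet and join. Negation exchanges $\vT$ with $\vF$ and $\vt$ with $\vf$, and fixes $\vb$ and $\vn$. The operator $\circ$ sends $\vT$ and $\vF$ to $\vT$, and sends the \emph{unreliable} values $\mathbf 4=\{\vt,\vb,\vf,\vn\}$ to $\vF$. The designated values are $\vT,\vt,\vb$. This matrix defines \LF~\cite{cr}, and its restriction to $\mathbf 4$ and to $\land,\lor,\neg$ defines \FDE. An \emph{expansion} of \LF\ is obtained by adding any set of connectives, possibly empty, each interpreted by an operation on $\mathbf 6$. In every expansion, $\top={\circ\circ}\at_1$ and $\bot=\neg\top$ have the constant values $\vT$ and $\vF$.

Let $X=\mathbf 6^V$ be the set of assignments (for \FDE, let $X=\mathbf 4^V$). We write $\varphi(x)$ for the value of $\varphi$ at $x\in X$, and $\Mod(\varphi)$ for the set where it is designated. As in~\cite{source}, the \emph{regions}
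$B^\circ_\varphi, B_\varphi, C_\varphi, D_\varphi, D^\circ_\varphi, U_\varphi$
are the sets where $\varphi$ takes the values $\vT,\vt,\vb,\vf,\vF,\vn$, respectively. A formula is \emph{crisp} if it only takes the values $\vT$ and $\vF$. The assignments in $K=\{\vT,\vF\}^V$ are called \emph{classical}.

The logic \LK\ expands \LF\ by an implication. We use the following facts from~\cite{cr} and~\cite[Sections 2 and 5]{source}.
\begin{itemize}
\item $\varphi\vdash\psi$ if and only if $\Mod(\varphi)\subseteq\Mod(\psi)$.
\item The set $\{\vT,\vF\}$ is closed under all the connectives. Thus $K\subseteq B^\circ_\varphi\cup D^\circ_\varphi$ for every $\varphi$.
\item The formula ${\sim}\varphi=\varphi\to\bot$ has value $\vF$ where $\varphi$ is designated, and is designated elsewhere.
\item Every $A\subseteq X$ equals $\Mod(\varphi_A)$ for some formula $\varphi_A$.
\end{itemize}
Consequently, $\delta_A={\sim}{\sim}\varphi_A$ has value $\vT$ on $A$ and $\vF$ outside $A$.

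\begin{lemma}\label{lem:define}
Let $A,A'\subseteq X$ be disjoint, with $K\subseteq A\cup A'$. Then some formula $\varphi$ of \LK\ has $B^\circ_\varphi=A$ and $D^\circ_\varphi=A'$.
\end{lemma}
\begin{proof}
The formula $\omega=\bigvee_i(\at_i\land\neg\at_i)$ has value $\vF$ on $K$ and an unreliable value at every other assignment. Take $\varphi=\delta_A\lor(\omega\land\neg\delta_{A'})$. It is $\vT$ on $A$, it is $\vF$ on $A'$, and it agrees with $\omega$ elsewhere.
\end{proof}

\section{Probability functions without additivity}\label{sec:weak}

We consider functions $\hp$ assigning to each formula a vector
$\hp(\varphi)=(b^\circ_\varphi,b_\varphi,c_\varphi,d_\varphi,d^\circ_\varphi,u_\varphi)\in[0,1]^6$,
and we always write $p(\varphi)=b^\circ_\varphi+b_\varphi+c_\varphi$. Any set function $\nu:2^X\to[0,1]$ induces such a function, namely
$$\hp_\nu(\varphi)=\bigl(\nu(B^\circ_\varphi),\nu(B_\varphi),\nu(C_\varphi),\nu(D_\varphi),\nu(D^\circ_\varphi),\nu(U_\varphi)\bigr).$$

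\begin{definition}\label{def:coh}\textbf{(Coherence number)}
Let $L$ be \FDE\ or an expansion of \LF. A function $\hp$ is \emph{coherent} if $\hp=\hp_\mu$ for some probability measure $\mu$ on $X$. It is \emph{$k$-coherent} if, for any $k$ formulas, some coherent function agrees with $\hp$ on them. The \emph{coherence number} $h(L)$ is the least $k$ such that, for every finite $V$, all $k$-coherent functions are coherent.
\end{definition}

A $k$-coherent function satisfies every sound condition on the vectors of $k$ given formulas, whether or not the condition is linear or schematic. So $h(L)\leq k$ holds exactly when, for each finite $V$, there is a sound and complete set of axioms whose instances compare at most $k$ formulas. We always have $h(L)\geq2$, since changing only the distribution of $\neg\neg\at_1$ in a coherent function preserves 1-coherence.

Until the end of Section~\ref{sec:two}, the logic is \LK.

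\subsection{Syntactical definition}

The axioms of~\cite{source}, with their original labels, are the following.
\begin{description}
\item[(Ax6.1)] $b^\circ_{\circ\circ\varphi}=1$.
\item[(Ax6.2)] $d^\circ_{\varphi\land\neg\varphi\land\circ\varphi}=1$.
\item[(Ax6.3)] The six components of $\hp(\varphi)$ add up to $1$.
\item[(Ax6.4)] $p(\varphi\land{\circ}\varphi)=b^\circ_\varphi$.
\item[(Ax6.5)] $b^\circ_{\neg\varphi}=d^\circ_\varphi$, \ $b_{\neg\varphi}=d_\varphi$, \ $c_{\neg\varphi}=c_\varphi$.
\item[(Ax6.6)] $b^\circ_{\varphi\land\neg\varphi}=b_{\varphi\land\neg\varphi}=0$, \ $c_{\varphi\land\neg\varphi}=c_\varphi$.
\item[(Ax6.7)] $b^\circ_{\circ\varphi}=b^\circ_\varphi+d^\circ_\varphi$, \ $b_{\circ\varphi}=c_{\circ\varphi}=0$.
\item[(Ax6.8)] $p(\varphi)\leq p(\psi)$ whenever $\varphi\vdash\psi$.
\item[(Ax6.9)] $p(\varphi)+p(\psi)=p(\varphi\land\psi)+p(\varphi\lor\psi)$.
\end{description}
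By~\cite[Section 5]{source}, the functions satisfying all nine axioms are exactly the coherent ones.

\begin{definition}\textbf{(Weak probability function)}
A \emph{weak probability function} is a function $\hp$ satisfying (Ax6.1)--(Ax6.8).
\end{definition}

Each instance of these eight axioms compares at most two formulas. Hence every 2-coherent function is a weak probability function.

\subsection{Semantical definition}

\begin{definition}\textbf{(Hybrid measure)}
Let $\alpha\in[0,1]$. A \emph{self-dual capacity} of mass $\alpha$ on $K$ is a monotone function $\kappa:2^K\to[0,\alpha]$ such that $\kappa(\emptyset)=0$ and $\kappa(A)+\kappa(K\setminus A)=\alpha$ for all $A\subseteq K$. A \emph{hybrid measure} of \emph{classical weight} $\alpha$ is a function of the form
$$\nu(A)=\kappa(A\cap K)+\sum_{x\in A\setminus K}w(x)\qquad(A\subseteq X),$$
where $\kappa$ is such a capacity and the numbers $w(x)\geq0$, for $x\in X\setminus K$, add up to $1-\alpha$.
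\end{definition}

\begin{proposition}\label{prop:sound}
If $\nu$ is a hybrid measure, then $\hp_\nu$ is 2-coherent.
\end{proposition}
\begin{proof}
Given $\varphi$ and $\psi$, put $A=B^\circ_\varphi\cap K$ and $A'=B^\circ_\psi\cap K$. The complements of these sets in $K$ are $D^\circ_\varphi\cap K$ and $D^\circ_\psi\cap K$. So it suffices to find a measure of mass $\alpha$ on $K$ which agrees with $\kappa$ on $A$ and $A'$, and to extend it by $w$. By self-duality, we are free to replace either set by its complement in $K$.

The two sets divide $K$ into four cells. If one is empty, we may assume that $A\subseteq A'$, and then $\kappa(A)\leq\kappa(A')$. If none is empty, we obtain the same inequality by exchanging the sets if necessary. Give the cells $A\cap A'$, $A'\setminus A$ and $K\setminus(A\cup A')$ the masses $\kappa(A)$, $\kappa(A')-\kappa(A)$ and $\alpha-\kappa(A')$. If one of these cells is empty, then $A\subseteq A'$, and respectively $A=\emptyset$, $A=A'$ or $A'=K$. In each case its mass is $0$, so the measure exists.
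\end{proof}

\section{Completeness}\label{sec:compl}

We now prove that there are no other weak probability functions. The role of additivity is taken over by (Ax6.7), the axiom for the reliability operator.

\begin{proposition}\label{prop:repr}
For a function $\hp$ on the formulas of \LK\ over a finite set $V$, the following are equivalent:
\begin{enumerate}
\item $\hp$ is 2-coherent.
\item $\hp$ is a weak probability function.
\item $\hp=\hp_\nu$ for some hybrid measure $\nu$.
\end{enumerate}
In that case $p(\varphi)=\nu(\Mod(\varphi))$ for all $\varphi$, and the classical weight of $\nu$ is $\min_\gamma p({\circ}\gamma)$.
\end{proposition}
\begin{proof}
We already know that 3 implies 1 and that 1 implies 2. Assume 2. By (Ax6.8), the equation $\nu(\Mod(\varphi))=p(\varphi)$ defines a monotone function on $2^X$. By (Ax6.1)--(Ax6.3), $\nu(X)=1$ and $\nu(\emptyset)=0$. By (Ax6.4)--(Ax6.6),
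\begin{equation}\label{eq:three}
b^\circ_\varphi=\nu(B^\circ_\varphi),\qquad d^\circ_\varphi=b^\circ_{\neg\varphi}=\nu(D^\circ_\varphi),\qquad c_\varphi=\nu(C_\varphi).
\end{equation}
Hence (Ax6.7) gives $\nu(B^\circ_\varphi\cup D^\circ_\varphi)=p({\circ}\varphi)=\nu(B^\circ_\varphi)+\nu(D^\circ_\varphi)$. By Lemma~\ref{lem:define},
\begin{equation}\label{eq:cover}
\nu(A\cup A')=\nu(A)+\nu(A')\quad\text{whenever }A\cap A'=\emptyset\text{ and }K\subseteq A\cup A'.
\end{equation}
In particular, $\nu(X\setminus A)=1-\nu(A)$ for every $A$.

Now let $x\notin A\cup K$. Applying~\eqref{eq:cover} to $A$ and $A'=X\setminus(A\cup\{x\})$, we get
$$1-\nu(\{x\})=\nu(A)+1-\nu(A\cup\{x\}).$$
Thus $\nu(A\cup\{x\})=\nu(A)+\nu(\{x\})$, and by induction $\nu(A)=\nu(A\cap K)+\sum_{x\in A\setminus K}\nu(\{x\})$. The restriction of $\nu$ to $2^K$ is self-dual by~\eqref{eq:cover}. So $\nu$ is a hybrid measure.

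Three components of $\hp$ remain to be identified. The regions $B_\varphi,C_\varphi,D_\varphi,U_\varphi$ are disjoint from $K$. Hence~\eqref{eq:three} gives $b_\varphi=p(\varphi)-b^\circ_\varphi-c_\varphi=\nu(B_\varphi)$, and then $d_\varphi=b_{\neg\varphi}=\nu(D_\varphi)$. The values of $\nu$ on the six regions add up to $1$, so $u_\varphi=\nu(U_\varphi)$ by (Ax6.3).

Finally, $\Mod({\circ}\gamma)\supseteq K$ for every $\gamma$, with equality for the formula $\omega$ in the proof of Lemma~\ref{lem:define}.
\end{proof}

\begin{corollary}\label{cor:defect}
Let $\hp$ be a weak probability function, over a finite or infinite set of variables. For all formulas $\varphi,\psi,\gamma$,
$$\bigl|p(\varphi)+p(\psi)-p(\varphi\land\psi)-p(\varphi\lor\psi)\bigr|\leq p({\circ}\gamma).$$
In particular, (Ax6.9) holds if $\inf_\gamma p({\circ}\gamma)=0$. It also holds if there is only one variable.
\end{corollary}
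\begin{proof}
Restrict $\hp$ to the variables of $\varphi,\psi,\gamma$, and apply Proposition~\ref{prop:repr}. The weights $w(x)$ cancel. What remains has the form
$[\kappa(A)-\kappa(A\cap A')]-[\kappa(A\cup A')-\kappa(A')]$,
a difference of two numbers in $[0,\alpha]$, and $\alpha\leq p({\circ}\gamma)$. For the last claim, a self-dual capacity on two points is a measure.
\end{proof}

\begin{obs}
With infinitely many variables, the hypothesis is mild: it holds whenever $p({\circ}\at_1\land\dots\land{\circ}\at_m)$ tends to $0$. The corollary also separates the three presentations that are proved equivalent in~\cite{source}. If additivity is deleted from the one- or the three-dimensional axioms given there, then $p(\varphi)=\nu(\Mod(\varphi))$ is allowed for every monotone $\nu$ with $\nu(\emptyset)=0$ and $\nu(X)=1$.
\end{obs}

\section{Lower bounds}\label{sec:lower}

We measure the failure of coherence by
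$$\dist(\hp)=\inf_\mu\ \sup_\varphi\ \bigl|p(\varphi)-\mu(\Mod(\varphi))\bigr|,$$
where $\mu$ ranges over the probability measures on $X$.

\subsection{Two formulas in \LK}\label{sec:two}

The first example is the familiar inconsistency of majority judgments~\cite{list}.

\begin{example}\label{ex:maj}\textbf{[Three reliable sources]}
Let $m\geq2$. Choose three classical assignments giving $(\at_1,\at_2)$ the values $(\vT,\vF)$, $(\vF,\vT)$ and $(\vF,\vF)$. Put $\kappa(A)=\alpha$ if $A$ contains at least two of them, and $\kappa(A)=0$ otherwise. This self-dual capacity contributes $\alpha$ to $p(\at_1\lor\at_2)$, and nothing to $p(\at_1)$, $p(\at_2)$ or $p(\at_1\land\at_2)$. So the bound of Corollary~\ref{cor:defect} is attained for every classical weight.
\end{example}

\begin{corollary}
$h(\LK)=3$. For $m\geq2$, no sound conditions on pairs of formulas can replace (Ax6.9).
\end{corollary}
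\begin{proof}
For $\alpha>0$, Example~\ref{ex:maj} gives a function that is 2-coherent but not coherent. If $\hp_\nu$ is 3-coherent, then comparing $\delta_A$, $\delta_{A'}$ and $\delta_{A\cup A'}$ for disjoint $A,A'$ shows that $\nu$ is a measure.
\end{proof}

The largest distances come from the projective games of Richardson~\cite{richardson}. The estimate for intersecting families in the next proof is classical; see~\cite{furedi}.

\begin{proposition}\label{prop:dist}
Let $m\geq2$ and $\alpha\in[0,1]$. Every weak probability function of classical weight $\alpha$ satisfies
$$\dist(\hp)\leq\alpha\,(1-2^{-m/2}).$$
For every prime power $q$ with $q^2+q+1\leq2^m$, one of these functions satisfies
$$\dist(\hp)\geq\alpha\Bigl(1-\frac{q+1}{q^2+q+1}\Bigr).$$
Hence the largest distance is $\alpha\bigl(1-(1+o(1))2^{-m/2}\bigr)$ as $m\to\infty$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:repr}, we must estimate $\min_\mu\max_{A\subseteq X}|\nu(A)-\mu(A)|$ for hybrid measures $\nu$. We may assume that $\alpha>0$.

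Any two members of $\mathcal F=\{A\subseteq K:\kappa(A)>\alpha/2\}$ intersect, by monotonicity and self-duality. Draw $A,A'$ independently from any distribution on $\mathcal F$, and let $\pi_x$ be the probability that $x\in A$. Then $1\leq\mathbb E|A\cap A'|=\sum_{x\in K}\pi_x^2$, so some $\pi_x$ is at least $2^{-m/2}$. By the minimax theorem, there is a probability measure $\rho$ on $K$ with $\rho(A)\geq2^{-m/2}$ for all $A\in\mathcal F$. Thus
$$\kappa(A)-\alpha\rho(A)\leq\alpha(1-2^{-m/2})$$
for $A\in\mathcal F$. The same holds for the other subsets of $K$, since for them the left side is at most $\alpha/2$. Passing to complements bounds $\alpha\rho(A)-\kappa(A)$. Replacing $\kappa$ by $\alpha\rho$ therefore gives the required measure.

For the lower bound, place a projective plane of order $q$ inside $K$. Let $\kappa(A)$ be $\alpha$ if $A$ contains a line, $0$ if $K\setminus A$ contains a line, and $\alpha/2$ otherwise. Since any two lines meet, this defines a self-dual capacity. Extend it to a hybrid measure in any way. Each point of the plane lies on a fraction $\theta=(q+1)/(q^2+q+1)$ of the lines. So, given $\mu$, some line $\ell$ has $\mu(\ell)\leq\theta\mu(K)$. If $\mu(K)\leq\alpha$, the error at $\ell$ is at least $\alpha(1-\theta)$. Otherwise the error at $K\setminus\ell$ is at least $\mu(K)(1-\theta)\geq\alpha(1-\theta)$.

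By the prime number theorem, we can choose $q=(1-o(1))2^{m/2}$.
\end{proof}

\subsection{Three formulas without implication}

When the implication is removed, even three formulas are too few. The construction is a graded form of the paradox of the preface~\cite{makinson}: each variable is almost certain, while it is certain that only a few of them hold.

Identify each assignment in $Z=\{\vt,\vn\}^V$ with the set of variables it sends to $\vt$, and order $Z$ by inclusion. Consider the following condition.
\begin{description}
\item[(H)] On $Z$, every formula either is constant, or equals a single value in $\{\vt,\vf\}$ on a non-empty proper up-set and equals $\vn$ on the rest of $Z$.
\end{description}

\begin{lemma}\label{lem:preface}
Let $L$ be \FDE\ or an expansion of \LF, let $m\geq2$, and assume (H). Then there is a 3-coherent function $\hp$ which violates (Ax6.9) and satisfies $\dist(\hp)\geq\frac12-m^{-1/2}$. Moreover, $b^\circ_{\at}=d^\circ_{\at}=0$ for every variable $\at$.
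\end{lemma}
\begin{proof}
Let $s=\lceil\sqrt m\,\rceil$. If $\varphi$ is constant on $Z$, let $\hp(\varphi)$ be concentrated on its value. Otherwise let $E$ be its up-set, let $r$ be the least size of a member of $E$, and put $u=\min\{1,r/s\}$. Let $\hp(\varphi)$ give mass $u$ to $\vn$, and mass $1-u$ to the value of $\varphi$ on $E$.

We realize any three of these vectors by a measure on $Z$. Constant formulas impose no condition. So consider up-sets $E_1,E_2,E_3$ with parameters $r_1\leq r_2\leq r_3$ and $u_1\leq u_2\leq u_3$, and choose $I_j\in E_j$ of size $r_j$. We need $\mu(E_j)=1-u_j$. Record the membership of a point in the three sets by a pattern in $\{0,1\}^3$. The patterns $000$ and $111$ occur at $\emptyset$ and $V$.
\begin{itemize}
\item Suppose that $r_2=r_3$, or that $110$ occurs. Give $000,100,110,111$ the masses $u_1$, $u_2-u_1$, $u_3-u_2$, $1-u_3$. If $100$ receives positive mass, then $r_1<r_2$, and it occurs at $I_1$.
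\item Otherwise, $I_1$ and $I_2$ lie outside $E_3$, so their patterns are $100$ and $010$. Also, $I_1\cup I_2$ lies in $E_1\cap E_2$, and hence in $E_3$. Thus $r_3\leq r_1+r_2$ and $u_3\leq u_1+u_2$. Give $000,100,010,111$ the masses $u_1+u_2-u_3$, $u_3-u_1$, $u_3-u_2$, $1-u_3$.
\end{itemize}
So $\hp$ is 3-coherent. It violates (Ax6.9), because $p(\at_1)=p(\at_2)=p(\at_1\lor\at_2)=1-1/s$ and $p(\at_1\land\at_2)=1-2/s$.

Let $\chi$ be the disjunction of all conjunctions of $s$ distinct variables, so that $p(\chi)=0$. Outside $\Mod(\chi)$ at most $s-1$ variables are designated. Hence every probability measure $\mu$ on $X$ satisfies
$$\frac1m\sum_i\mu(\Mod(\at_i))\leq\frac{s-1}{m}+\mu(\Mod(\chi)).$$
If $\mu$ approximates $p$ within $\eta$, then $1-1/s-\eta\leq(s-1)/m+\eta$, which gives $\eta\geq\frac12-m^{-1/2}$.
\end{proof}

From now on we write pairs of values without brackets.

\begin{proposition}\label{prop:free}
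For $m\geq2$, both \LF\ and \FDE\ have incoherent 3-coherent functions with $\dist(\hp)\geq\frac12-m^{-1/2}$. In \LF\ one can have, in addition, $p({\circ}\at)=0$ for every variable $\at$.
\end{proposition}
\begin{proof}
The set $\{\vT\vT,\vF\vF,\vt\vt,\vf\vf,\vn\vn,\vn\vt,\vn\vf\}$ is closed under $\land,\lor,\neg,\circ$. So it contains $(\varphi(x),\varphi(y))$ whenever $x\subseteq y$ in $Z$. Since $Z$ has a greatest element, (H) follows, and Lemma~\ref{lem:preface} applies.
\end{proof}

Thus Corollary~\ref{cor:defect} depends on the implication. For \FDE\ the constant $1/2$ is optimal, since equal masses on the constant assignments $\vb$ and $\vn$ give every formula probability $1/2$.

\section{Expansions of \LF}\label{sec:class}

In this section $L$ is an arbitrary expansion of \LF. We describe its connectives by the unary and binary relations they preserve. This method goes back to Baker and Pixley~\cite{baker}, and P\v{r}enosil~\cite{prenosil} has studied the expansions of \FDE\ in a similar way.

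\begin{definition}\textbf{(Respected relation)}
The logic $L$ \emph{respects} $R\subseteq\mathbf 4^k$ if $R\cup\{(\vT,\ldots,\vT),(\vF,\ldots,\vF)\}$ is closed under all the connectives of $L$, applied coordinatewise.
\end{definition}

In particular, $L$ respects $\emptyset$ exactly when $\{\vT,\vF\}$ is closed under its connectives. For $e\in\{\vn,\vb\}$, put $\mathbf 2=\{\vt,\vf\}$, $\mathbf 3_e=\{\vt,e,\vf\}$, and
\begin{align*}
W_e&=\{ee,e\vt,e\vf\}, & P_e&=\{\vt\vt,\vf\vf,e\vt,e\vf\}, & J&=\{\vt\vt,\vf\vf,\vn\vb\},\\
O_e&=W_e\cup P_e, & O_e^*&=O_e\cup O_e^{-1}, & J^*&=J\cup J^{-1}.
\end{align*}
We shall prove that $h(L)$ is determined by the following two conditions.
\begin{description}
\item[(I)] $L$ respects at least one of $\emptyset$, $\mathbf 2\times\mathbf 2$, $O^*_{\vn}$, $O^*_{\vb}$, $J$, $J^*$.
\item[(II)] For some $e\in\{\vn,\vb\}$, $L$ respects $O_e$, or both $W_e$ and $P_e$, or both $W_e$ and $J$.
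\end{description}

Respected relations are closed under intersections, converses, compositions, projections, and restriction of a coordinate to a respected set. For instance, composing $O_e$ with its converse shows that $O_e^*$ is respected whenever $O_e$ is.

Let $a\mapsto\bar a$ exchange $\vn$ and $\vb$ and fix the other values. This map commutes with $\land,\lor,\neg,\circ$. Conjugating the connectives of $L$ by it changes neither (I), nor (II), nor $h(L)$, because Definition~\ref{def:coh} does not involve designated values. The words ``by symmetry'' will refer to this.

\subsection{Counterexamples}

\begin{lemma}\label{lem:counter}
If (I) holds, then $h(L)\geq3$. If (II) holds, then $h(L)\geq4$.
\end{lemma}
\begin{proof}
We take $m=2$ and, by symmetry, $e=\vn$.

Suppose that $L$ respects $\emptyset$, $\mathbf 2\times\mathbf 2$ or $O^*_{\vn}$, and let $(a,c)$ be $(\vT,\vF)$, $(\vt,\vf)$ or $(\vt,\vn)$, respectively. On the three assignments $(a,c),(c,a),(c,c)$, every formula takes at most two values. Concentrate $\hp(\varphi)$ on the value taken at least twice. Any two majorities share an assignment, so $\hp$ is 2-coherent. It is not coherent, since $\at_1$ and $\at_2$ certainly have value $c$, while $\at_1\lor\at_2$ certainly has value $a$.

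If $L$ respects $O_{\vn}$, then (H) holds as in Proposition~\ref{prop:free}. If it respects $W_{\vn}$ and $P_{\vn}$, then a formula which is not constant on $Z$ has value $\vn$ at the bottom, a value in $\mathbf 2$ at the top, and one of these two values elsewhere. Since $m=2$, this again gives (H). In both cases Lemma~\ref{lem:preface} yields $h(L)\geq4$.

Suppose that $L$ respects $J$ or $J^*$. Let $x_1=(\vn,\vn)$, $x_2=(\vn,\vt)$ and $x_3=(\vt,\vn)$. Then $\varphi(\bar x_i)=\overline{\varphi(x_i)}$ for every $\varphi$. Let $\sigma_i(\varphi)$ be $1$ if $\varphi(x_i)=\vn$, $-1$ if $\varphi(x_i)=\vb$, and $0$ otherwise. For small $\beta\in\mathbb R^3$, let $\mu_\beta$ give mass $\frac16+\beta_i$ to $x_i$ and $\frac16-\beta_i$ to $\bar x_i$. The vector $\hp_{\mu_\beta}(\varphi)$ is obtained from $\hp_{\mu_0}(\varphi)$ by moving the mass $\beta\cdot\sigma(\varphi)$ from $\vb$ to $\vn$. Define $\hp(\varphi)$ by moving instead the mass $\varepsilon\,\sigma_1(\varphi)\sigma_2(\varphi)\sigma_3(\varphi)$.

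The function $\sigma_1\sigma_2\sigma_3$ is odd, so on any two vectors in $\{-1,0,1\}^3$ it agrees with a linear function. There are finitely many pairs of vectors, so $\hp$ is 2-coherent for small $\varepsilon>0$. Among $\at_1,\at_2,\at_1\land\at_2,\at_1\lor\at_2$, only the conjunction has been perturbed. Hence (Ax6.9) fails.

If $L$ respects both $J$ and $W_{\vn}$, every non-zero $\sigma(\varphi)$ lies in $\{1\}\times\{0,1\}^2$. Any three distinct vectors of this set are linearly independent. So the same function is 3-coherent for small $\varepsilon$.
\end{proof}

\subsection{Upper bounds}

Fix a 2-coherent function $\hp$. Call a subset of $X$ \emph{observable} if it is a union of regions of one formula $\varphi$, and let $\nu$ assign to it the sum of the corresponding components of $\hp(\varphi)$. By 2-coherence, $\nu$ is well defined and monotone.

The sets $\Mod(\varphi)$ will be called \emph{events}. Write $x\preceq y$ if every event containing $x$ contains $y$. This is a partial order, because the events of $\at_i,\neg\at_i,{\circ}\at_i$ separate assignments. The events include $\emptyset$ and $X$ and are closed under unions and intersections. So they are exactly the up-sets of $\preceq$. We say that $\nu$ is \emph{modular} on a family of events if $\nu(E)+\nu(E')=\nu(E\cap E')+\nu(E\cup E')$ for all $E,E'$ in the family. The first part of the next lemma is the usual completeness argument; compare~\cite{paris,klein}.

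\begin{lemma}\label{lem:modular}
The function $\hp$ is coherent in each of the following cases:
\begin{enumerate}
\item $\nu$ is modular on the events.
\item $\hp$ is 3-coherent and every singleton is observable.
\end{enumerate}
In particular, $h(L)\leq4$.
\end{lemma}
\begin{proof}
In case 1, put ${\uparrow}x=\{y:x\preceq y\}$ and $\mu(\{x\})=\nu({\uparrow}x)-\nu({\uparrow}x\setminus\{x\})\geq0$. If $x$ is minimal in an event $E$, modularity for $E\setminus\{x\}$ and ${\uparrow}x$ gives $\nu(E)=\nu(E\setminus\{x\})+\mu(\{x\})$. By induction, $\nu=\mu$ on events. The events of $\varphi$, $\neg\varphi$, $\varphi\land\neg\varphi$, $\varphi\land{\circ}\varphi$, $\neg\varphi\land{\circ}\varphi$ and $\top$ are unions of regions of $\varphi$, and their values determine all six components of $\hp(\varphi)$. Hence $\hp=\hp_\mu$.

In case 2, 3-coherence gives $\nu(E)=\nu(E\setminus\{x\})+\nu(\{x\})$ for $x$ minimal in $E$. So $\nu(E)=\sum_{x\in E}\nu(\{x\})$, and case 1 applies. Case 1 also applies to every 4-coherent function.
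\end{proof}

We next divide $X$ into \emph{blocks}: two assignments lie in the same block if all crisp formulas agree on them. Every union of blocks $Y$ has a crisp formula $\delta_Y$ with $\Mod(\delta_Y)=Y$. Hence comparable assignments lie in the same block. Since $\varphi\land{\circ}\varphi$ and $\neg\varphi\land{\circ}\varphi$ are crisp, on a block $S$ each formula is constantly $\vT$, is constantly $\vF$, or takes all its values in $\mathbf 4$.

Let $M_S\subseteq\mathbf 4^S$ be the set of restrictions of the last kind. It is closed under $\land,\lor,\neg$. By conjoining $\delta_S$, we regard each member of $M_S$ as a formula with value $\vF$ outside $S$. To prove that $\nu$ is modular, it suffices to prove the following for every block $S$:
\begin{description}
\item[(A)] $\nu(E)=\nu(E\cap S)+\nu(E\setminus S)$ for every event $E$.
\item[(B)] $\nu$ is modular on the events contained in $S$.
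\end{description}
Condition (A) holds whenever $\hp$ is 3-coherent. In (B) only incomparable events matter, and these have the form $\Mod(\varphi)$ with $\varphi\in M_S$.

For $x,y\in S$, the relations
$$A_x=\{\varphi(x):\varphi\in M_S\},\qquad R_{xy}=\{(\varphi(x),\varphi(y)):\varphi\in M_S\}$$
are respected. If $x\neq y$, some variable provides an off-diagonal pair in $R_{xy}$. Put $S'=\{x\in S:\vt\in A_x\}$. For $x\in S\setminus S'$ there are three possibilities. If $A_x=\emptyset$, then $S=\{x\}$. If $A_x=\{\vn\}$, then $x$ is the least element of $S$. If $A_x=\{\vb\}$, then $x$ is the greatest. The singleton of a maximal or minimal assignment is observable, since it or its complement is an event. So the points of $S\setminus S'$ have observable singletons. If $S'=\emptyset$, then $S$ is a chain and (B) is trivial. When proving (B) we may therefore assume that $S'\neq\emptyset$.

Let $Q$ be the least respected subset of $\mathbf 4$ containing $\vt$. It is $\mathbf 2$, $\mathbf 3_{\vn}$, $\mathbf 3_{\vb}$ or $\mathbf 4$. If $S'\neq\emptyset$, the join of all members of $M_S$ equals $\vt$ on $S'$. Substituting it into formulas in one variable, we obtain for each $c\in Q$ a member $\tau_c\in M_S$ equal to $c$ on $S'$. In particular, $cc\in R_{xy}$ for all $c\in Q$ and $x,y\in S'$.

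Call a pair in $\mathbf 4^2$ \emph{mixed} if exactly one of its coordinates lies in $\mathbf 2$.

\begin{lemma}\label{lem:tools}
Let $S$ be a block with $S'\neq\emptyset$.
\begin{enumerate}
\item If $x,y\in S'$ are distinct and $\vn\vn\in R_{xy}$, then $R_{xy}$ contains $O_{\vn}$ or $O_{\vn}^{-1}$.
\item If $x,y\in S'$ are distinct and $R_{xy}$ contains neither $\vt\vf$ nor a mixed pair, then $R_{xy}$ is $J$, $J^{-1}$ or $J^*$.
\item If $x\in S'$ and, for every other $y\in S'$, $R_{xy}$ contains a pair $\vt c$ with $c\neq\vt$, then $\{x\}$ is observable.
\item If $Y\subseteq S'$ and $\vt\vf\in R_{xy}$ for all $x\in Y$ and $y\in S'\setminus Y$, then some $\epsilon_Y\in M_S$ equals $\vt$ on $Y$ and $\vf$ on $S'\setminus Y$.
\item If $Q=\mathbf 4$, then (B) holds.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Up to negation and exchange of coordinates, an off-diagonal pair is $\vn\vt$, $\vt\vf$, $\vt\vb$ or $\vn\vb$. We have $\vt\vf\land\vn\vn=\vt\vb\land\vn\vn=\vn\vf$ and $\vn\vb\lor\vn\vn=\vn\vt$. Now use $\vt\vt\in R_{xy}$ and closure under negation.
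\item The relation is contained in $\{\vt\vt,\vf\vf\}\cup\{\vn,\vb\}^2$, and contains $\vn\vb$ or $\vb\vn$. It cannot also contain $\vn\vn$ or $\vb\vb$, since the join would be mixed.
\item The meet of $\tau_{\vt}$ and of formulas witnessing these pairs takes the value $\vt$ only at $x$.
\item Choose witnesses $\varphi_{xy}$ and take $\bigvee_{x\in Y}\bigwedge_{y\in S'\setminus Y}\varphi_{xy}$. If $Y$ is $\emptyset$ or $S'$, take $\tau_{\vf}$ or $\tau_{\vt}$.
\item Given $\varphi,\psi\in M_S$, let $\chi=(\varphi\land\tau_{\vb})\lor(\neg\psi\land\tau_{\vn})\in M_S$. Then $\Mod(\varphi)=B_\chi\cup C_\chi$ and $\Mod(\psi)=D_\chi\cup C_\chi$. On $S'$ this follows from the truth-tables, and on $S\setminus S'$ all members of $M_S$ agree. So all four sets in the modular law are unions of regions of $\chi$, and the law holds.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:two}
If (I) fails, then every 2-coherent function is coherent.
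\end{lemma}
\begin{proof}
Since $\emptyset$ is not respected, some connective applied to arguments among $\top$ and $\bot$ gives a formula with a constant value in $\mathbf 4$. This value lies in every respected subset of $\mathbf 4$, and hence in $Q$.

Suppose first that $Q=\mathbf 2$. Then $\vt$ is the value of a constant formula, so $S'=S$ for every block. Let $x\neq y$ lie in one block. If $R_{xy}$ contains $\vt\vf$, restricting both coordinates to $\mathbf 2$ shows that $\mathbf 2\times\mathbf 2$ is respected. If it contains a mixed pair, it also contains the negation of that pair. One of the two compositions of $R_{xy}$ with its converse then contains $\vt\vf$, and the same conclusion follows. In the remaining case, $J$ or $J^*$ is respected, by Lemma~\ref{lem:tools}(2). All these cases are excluded, so the blocks are singletons. Any disjoint sets $Y,Y'\subseteq X$ are now regions of $\delta_Y\lor(\vt\land\neg\delta_{Y'})$. So $\nu$ is additive, and Lemma~\ref{lem:modular} applies.

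Suppose now that $Q\neq\mathbf 2$. If the constant value lies in $\mathbf 2$, then every element of $Q$ is the value of a constant formula. So in any case $\vn$ or $\vb$ is, and by symmetry we assume that $\vn$ is. Let $E=\Mod(\varphi)$. Using $\delta_S$, form $\chi$ equal to $\varphi\lor\vn$ on $S$ and to $\neg(\varphi\lor\vn)$ outside $S$. Then $E\cap S=B^\circ_\chi\cup B_\chi$ and $E\setminus S=D^\circ_\chi\cup D_\chi$. This proves (A).

For (B), by Lemma~\ref{lem:tools}(5) we only need to consider $Q=\mathbf 3_{\vn}$. For distinct $x,y\in S'$, the relation $R_{xy}\cap\mathbf 3_{\vn}^2$ is respected and contains $O_{\vn}$ or its converse. If it omitted $\vt\vf$, it would be $O_{\vn}$, $O_{\vn}^{-1}$ or $O^*_{\vn}$, and (I) would hold. So $\epsilon_Y$ exists for every $Y\subseteq S'$. Any disjoint sets $Y,Y'\subseteq S'$ are regions of the member $\epsilon_Y\lor(\tau_{\vn}\land\neg\epsilon_{Y'})$ of $M_S$. Hence $\nu$ is additive on the subsets of $S'$. Since $\vn\in A_x$ for every $x$, a point of $S\setminus S'$ must be the least element of $S$. So every event properly contained in $S$ is a subset of $S'$, and (B) follows.
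\end{proof}

\begin{lemma}\label{lem:three}
If (II) fails, then every 3-coherent function is coherent.
\end{lemma}
\begin{proof}
Condition (A) holds. So it suffices to prove either (B) for every block, or that $\{x\}$ is observable for every block $S$ and every $x\in S'$. By symmetry, there are four cases.

\smallskip\noindent\emph{Case 1: $Q=\mathbf 4$.} Apply Lemma~\ref{lem:tools}(5).

\smallskip\noindent\emph{Case 2: $Q=\mathbf 3_{\vn}$.} For distinct $x,y\in S'$, the respected relation $R_{xy}\cap\mathbf 3_{\vn}^2$ contains $O_{\vn}$ or its converse. The inclusion is proper, since (II) fails. So the relation contains $O^*_{\vn}$ or the pair $\vt\vf$. In both cases it contains $\vt\vn$, because $\vt\vf\lor\vn\vn=\vt\vn$. Apply Lemma~\ref{lem:tools}(3).

\smallskip\noindent\emph{Case 3: $Q=\mathbf 2$, and either $J^*$ is not respected or $\mathbf 3_{\vn}$ is respected.} Let $x\in S'$. By Lemma~\ref{lem:tools}(3), we may assume that, for some other $y\in S'$, the only pair of $R_{xy}$ beginning with $\vt$ is $\vt\vt$. By negation, the only one beginning with $\vf$ is $\vf\vf$. Observability of a singleton does not depend on the designated values, so we may argue by symmetry. (If $J^*$ is respected, then $\mathbf 3_{\vn}$ is respected exactly when $\mathbf 3_{\vb}$ is.)

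If $R_{xy}$ has a mixed pair, we may assume that it contains $\vn\vt$ and $\vn\vf$. A pair $\vb c$ would give $\vb c\lor\vn\vf=\vt c$ and $\vb c\land\vn\vt=\vf c$, forcing both $c=\vt$ and $c=\vf$. So there is no such pair, and $R_{xy}\cap(\mathbf 4\times\mathbf 2)=P_{\vn}$ is respected. If $R_{xy}$ has no mixed pair, we may assume by Lemma~\ref{lem:tools}(2) that it is $J$ or $J^*$. Then $J$ is respected, by the hypothesis of this case.

Either way, $\vn\in A_x$, the set $\mathbf 3_{\vn}$ is respected, and so is $P_{\vn}$ or $J$. Since (II) fails, neither $W_{\vn}$ nor $O_{\vn}$ is respected. We claim that $x$ is minimal. Suppose that $z\prec x$. Whenever $\varphi$ or $\neg\varphi$ is designated at $z$, it is designated at $x$. So the respected relation $R_{zx}\cap\mathbf 3_{\vn}^2$ is contained in $O_{\vn}$, and it contains $\vn\vn$ because $\vn\in A_x$. If $z\notin S'$, it equals $W_{\vn}$. If $z\in S'$, it equals $O_{\vn}$, by Lemma~\ref{lem:tools}(1). Both are impossible. Thus $x$ is minimal, and $\{x\}$ is observable.

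\smallskip\noindent\emph{Case 4: $Q=\mathbf 2$, $J^*$ is respected, and $\mathbf 3_{\vn}$ is not.} Here we prove (B). We have $\varphi(\bar x)=\overline{\varphi(x)}$ for all $\varphi$ and $x$. So $x\mapsto\bar x$ permutes $S'$, and $\mathbf 3_{\vb}$ is not respected either.

Let $x,y\in S'$ with $y\notin\{x,\bar x\}$. We claim that $\vt\vf\in R_{xy}$. Otherwise, by Lemma~\ref{lem:tools}(2), there is a mixed pair, and after exchanging $x$ and $y$ if necessary its first coordinate lies in $\mathbf 2$. The respected set $\{c:ac\in R_{xy}\text{ for some }a\in\mathbf 2\}$ properly contains $\mathbf 2$, so it is $\mathbf 4$. Using negation, we get $\vt\vn,\vt\vb\in R_{xy}$, and their meet is $\vt\vf$. This proves the claim. By Lemma~\ref{lem:tools}(4), every union of orbits $\{x,\bar x\}\subseteq S'$ is observable. By 3-coherence, $\nu$ is additive on these unions. They include $B_\varphi$ and $D_\varphi$ for every $\varphi\in M_S$.

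Let $x_1,\ldots,x_r$ represent the two-element orbits in $S'$. Each $A_{x_i}$ properly contains $\mathbf 2$, so it equals $\mathbf 4$. For $\varphi\in M_S$, define $\sigma(\varphi)\in\{-1,0,1\}^r$ from the values $\varphi(x_i)$, as in Lemma~\ref{lem:counter}. Every vector occurs, as one sees from the formulas $\bigvee_i(\epsilon_{\{x_i,\bar x_i\}}\land\psi_i)$ with $\psi_i\in M_S$. The regions $U_\varphi$ and $C_\varphi$ depend only on $\sigma(\varphi)$, and the difference of their indicator functions is an affine function of $\sigma(\varphi)$. So $u_\varphi-c_\varphi=g(\sigma(\varphi))$ for some function $g$, and 3-coherence gives
$$g(\sigma)+g(\sigma')=2g(\sigma'')\qquad\text{whenever }\sigma+\sigma'=2\sigma''.$$
In particular, $g$ is affine in each coordinate, and so it is given by a polynomial of degree at most one in each variable. Fix all coordinates except $\sigma_i$ and $\sigma_j$. The equation for the points $(1,1)$, $(-1,-1)$ and $(0,0)$ shows that the coefficient of $\sigma_i\sigma_j$ vanishes. Since this holds for all values of the other coordinates, $g$ is affine.

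For $\varphi\in M_S$ we have $\nu(S)=b_\varphi+c_\varphi+d_\varphi+u_\varphi$, and hence
$$2\nu(\Mod(\varphi))=\nu(S)+\nu(B_\varphi)-\nu(D_\varphi)-g(\sigma(\varphi)).$$
By the two preceding paragraphs, the right side is a constant plus a sum of terms $g_x(\varphi(x))$, one for each orbit in $S'$, where $g_x(\vt)+g_x(\vf)=0=g_x(\vb)+g_x(\vn)$. Each such function satisfies $g_x(a)+g_x(c)=g_x(a\land c)+g_x(a\lor c)$ on $\mathbf 4$. This proves (B).
\end{proof}

Lemmas~\ref{lem:counter}, \ref{lem:modular}, \ref{lem:two} and~\ref{lem:three} together give the classification.

\begin{proposition}\label{prop:class}
For every expansion $L$ of \LF\ by operations on $\mathbf 6$,
$$h(L)=\begin{cases}
2&\text{if (I) fails,}\\
3&\text{if (I) holds and (II) fails,}\\
4&\text{if (II) holds.}
\end{cases}$$
\end{proposition}

\begin{corollary}
\begin{enumerate}
\item $h(\LF)=h(\FDE)=4$.
\item An expansion of \LK\ has coherence number $3$ if $\{\vT,\vF\}$ is closed under its connectives, and $2$ otherwise.
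\item The expansion of \LF\ by the Heyting implication of $\mathbf 6$, an operation studied in~\cite{greati}, has coherence number $3$.
\end{enumerate}
\end{corollary}
\begin{proof}
The logic \LF\ respects $O_{\vn}$. For \FDE, combine Proposition~\ref{prop:free} with the completeness theorem of~\cite{klein}, whose axioms compare at most four formulas.

In \LK, crisp formulas separate all assignments. So no relation with an off-diagonal pair is respected. Thus (II) fails, and (I) holds exactly when $\emptyset$ is respected.

The Heyting implication preserves $\{\vT,\vF\}$, so (I) holds. It sends $(\vn,\vf)$ to $\vb$ and $(\vb,\vf)$ to $\vn$. Hence neither $\mathbf 3_{\vn}$ nor $\mathbf 3_{\vb}$ is respected, and (II) fails.
\end{proof}

\section{Final Remarks}\label{sec:final}

We have determined how far the axioms for 6-valued probabilities in~\cite{source} can be weakened by comparing fewer formulas. The first eight of them imply every sound condition on two formulas. They force additivity outside the classical assignments, and on those assignments they allow an error that is asymptotically the whole classical weight. Axioms comparing three formulas remove this error. Two are enough after adding any connective that can turn classical arguments into an unreliable value, and four are needed once the implication is removed.

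Two questions remain open here. Proposition~\ref{prop:dist} is sharp only asymptotically, and we have not found the largest distance for each fixed $m$. Also, Proposition~\ref{prop:class} concerns truth-functional connectives. It does not cover the Logics of Evidence and Truth with non-deterministic semantics, such as $\mathit{LET}_K$, where our construction of formulas with prescribed regions is not available.

\end{document}
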